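\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\Hp}{L^2_+}
\newcommand{\Toe}{\mathsf{T}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\BO}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Physics informed neural networks for the periodic Benjamin-Ono equation:\\ error estimates for long times and small dispersion}
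\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error of exactly periodic physics informed neural networks (PINNs) for the Benjamin-Ono equation, with dispersion coefficient $\eps$, in terms of their $L^2$ residuals. For every initial datum in $L^2$, the error in local averages is at most an explicit constant times the residual. This constant grows linearly with the time $T$ and stays bounded as $\eps\to0$, also after dispersive shocks have formed. In particular, the Benjamin-Ono flow is Lipschitz from balls of $L^2$ into $H^{-3}$, uniformly in $\eps\le1$. For smooth data and $\eps\le 1$, the $L^2$ error is at most $C(1+T\eps^{-3/2})$ times the residual, and at most $C(1+T/\eps)$ times the residual once the latter is below $c\,\eps^{3/2}/T$. Here $c$ and $C$ depend only on the initial datum. The order $1/\eps$ is optimal for every non-constant smooth datum after the breaking time. The proofs use an extension of G\'erard's explicit formula to approximate solutions and a Lieb-Thirring inequality.
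\end{abstract}

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations. In the method of \emph{physics informed neural networks} (PINNs) \cite{Lag,RPK}, the network is fitted to the equation itself, by minimizing the mean square of its residual at collocation points. The value of this loss is all that the user sees. Hence, a central question is how large the error can be when the loss is small. Mishra and Molinaro \cite{MM} reduced this question to the stability of the PDE; see \cite{DM} for a survey of the resulting theory.

Bai, Koley, Mishra and Molinaro \cite{BKMM} carried out this programme for the KdV-Kawahara, Camassa-Holm and Benjamin-Ono equations, motivated by the high cost of standard methods for dispersive waves. Their estimates come from Gronwall's inequality. For the Benjamin-Ono equation, they contain the factor
\begin{equation}\label{eq:gronwall}
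\exp\Big(T\big(\|u^\ast\|_{C^0_tC^1_x}+\tfrac12\|u\|_{C^0_tC^1_x}\big)\Big),
\end{equation}
where $u$ is a classical solution and $u^\ast$ is the trained network. More recently, Freire, Mu\~noz and Valenzuela \cite{FMV} treated rougher solutions of generalized KdV equations on the line. Their constants also depend on assumed bounds for the network and on the time interval.

The factor \eqref{eq:gronwall} is largest in the two regimes in which dispersive computations are most expensive. One is that of long times. The other is that of a small dispersion coefficient $\eps$, in which a smooth wave steepens and then breaks up into oscillations of wavelength $\eps$, called a \emph{dispersive shock}. From then on, \eqref{eq:gronwall} is at least $e^{c/\eps}$. For viscous shocks, Kuznetsov's lemma \cite{Kuz} gives error bounds that do not see the small parameter, and related entropy arguments underlie the theory of weak PINNs \cite{DMM}. For diffuse interfaces, spectral estimates replace the exponential by a polynomial \cite{KNS}. Both arguments rely on dissipation, which a dispersive shock does not have.

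In this paper, we prove estimates of both kinds for the periodic Benjamin-Ono equation. Let $u^\ast$ be a network that is exactly periodic in space. Let $r$ be the $L^2$ norm of its initial residual plus the $L^1_tL^2_x$ norm of its interior residual. Our results are as follows.
\begin{itemize}
\item For every $u_0\in L^2$ and every $\eps>0$, the averages of $u^\ast$ and $u$ over the length scale $1/K$ differ in $L^1$ by at most
\[
22\,\big(1+KT(\|u_0\|_{L^2}+r+\eps K)\big)\,r
\]
(Theorem \ref{thm:weak}). No smallness of $r$ is needed, and the term $KT\|u_0\|_{L^2}$ is optimal. Thus, one tolerance on the residual certifies the local averages for all $\eps\le1$.
\item For smooth $u_0$ and $\eps\le1$, the $L^2$ error is at most $C(1+T\eps^{-3/2})\,r$. It is at most $C(1+T/\eps)\,r$ if $Tr\le c\,\eps^{3/2}$. The constants depend only on $u_0$ (Theorem \ref{thm:data}).
\item For every non-constant smooth $u_0$ and every time after breaking, the order $1/\eps$ cannot be improved (Proposition \ref{prop:sharp}).
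\end{itemize}
These stability constants contain no norm of the network other than its residuals. As in \cite{BKMM}, passing from $r$ to the discrete training error adds quadrature errors, and these do depend on the network.

Our starting point is the explicit formula of G\'erard \cite{Ger} for exact solutions; see \cite{GGM} for its applications. For two exact solutions whose data are close in $L^\infty$, an $\eps$-independent bound on the difference of each Fourier coefficient can be read off from that formula. The closest earlier work is that of Alama Bronsard, Chen and Dolbeault \cite{ACD}. They truncate the formula to obtain a numerical scheme for fixed dispersion, and prove an error bound that is linear in time; see also \cite{AL}. A neural network is not built from the formula, and the loss controls its residual only in $L^2$. To deal with the first point, we extend the formula to arbitrary smooth functions, with the residual entering as a force. To deal with the second, we write the derivative of the flow as the density of an operator of norm $O(\eps)$, and apply a Lieb-Thirring inequality to it. The well-posedness theory in $L^2$ and below \cite{Mol,GKT,KLV} concerns fixed $\eps$, and the results on the limit $\eps\to0$ in \cite{MX,Gas,Ger2,Mae} concern exact solutions. To our knowledge, the $\eps$-uniform Lipschitz estimate for $L^2$ perturbations is new even when the interior residual vanishes.

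Section \ref{sec:2} describes the equation and the networks. Section \ref{sec:3} contains the formula for approximate solutions. We treat $L^2$ data in section \ref{sec:4} and smooth data in section \ref{sec:5}.

\section{Physics Informed Neural Networks}\label{sec:2}
\subsection{The underlying PDE}
Let $\tor=\R/2\pi\Z$. All integrals over $\tor$ are taken with respect to $dx/2\pi$. We write $\langle f,g\rangle=\int f\bar g$, and $\|\cdot\|$ for both the $L^2(\tor)$ norm and the operator norm. For $\eps>0$, we consider real-valued solutions of the Benjamin-Ono (BO) equation
\begin{equation}\label{eq:bo}
u_t=\BO(u):=\eps Hu_{xx}-uu_x,\qquad u(\cdot,0)=u_0,\qquad x\in\tor,
\end{equation}
where the Hilbert transform $H$ has the symbol $-i\sgn k$. The equation in \cite{BKMM} reduces to the case $\eps=1$ by scaling and the reflection $u(x)\mapsto-u(-x)$. We use the following results of \cite{ABFS} and \cite{Mol}.

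\begin{theorem}\label{thm:wp}
For every real $u_0\in C^\infty(\tor)$, problem \eqref{eq:bo} has a unique smooth solution $u(t)=\Phi_tu_0$, $t\in\R$. The maps $\Phi_t$ extend to a flow on the real space $L^2(\tor)$, which is jointly continuous in $(t,u_0)$ and preserves the $L^2$ norm.
\end{theorem}

\subsection{PINNs}
\subsubsection{Networks and residuals}
We take $u_\theta$ to be a feedforward $\tanh$ network with parameters $\theta$ and inputs $(\cos x,\sin x,t)$. It is smooth and periodic, so that there is no spatial boundary residual. Periodicity of the network is also used in the proof for the BO equation in \cite{BKMM}. Such networks are dense in $C^m(\tor\times[0,T])$ for every $m$ \cite{Hor}.

The estimates below use nothing else about networks. We therefore state them for an arbitrary real function $v\in C^\infty(\tor\times[0,T])$, whose interior and temporal boundary residuals are
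\[
\res_{int}:=v_t-\BO(v),\qquad \res_{tb}:=v(\cdot,0)-u_0 .
\]
We measure the residuals by
\begin{equation}\label{eq:r}
r(t):=\|\res_{tb}\|+\int_0^t\|\res_{int}(s)\|\,ds,
\end{equation}
and we write $r_\infty(t)$ for the same expression with $L^\infty(\tor)$ norms. Since $\langle\BO(v),v\rangle=0$,
\begin{equation}\label{eq:mass}
\big|\,\|v(t)\|-\|u_0\|\,\big|\le r(t).
\end{equation}

\subsubsection{Loss function and training error}
Given quadrature points and weights on $\tor$ and on $\tor\times[0,T]$, set
\[
(\er_T^{tb})^2:=\sum_{n=1}^{N_{tb}}w_n^{tb}|\res_{tb}(x_n)|^2,\qquad
(\er_T^{int})^2:=\sum_{n=1}^{N_{int}}w_n^{int}|\res_{int}(x_n,t_n)|^2 .
\]
The loss is $(\er_T^{tb})^2+\lambda(\er_T^{int})^2$ with a weight $\lambda>0$, and the PINN $u^\ast$ is any network returned by the optimizer. As in \cite{MM,BKMM}, whenever training errors appear we assume that the two sums approximate the integrals of $\res_{tb}^2$ and $\res_{int}^2$ with errors at most $C_{quad}^{tb}N_{tb}^{-\alpha_{tb}}$ and $C_{quad}^{int}N_{int}^{-\alpha_{int}}$. The two constants depend on the regularity of the residuals. By the Cauchy-Schwarz inequality, $v=u^\ast$ then satisfies
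\begin{equation}\label{eq:loss}
r(T)\le\loss:=\er_T^{tb}+(C_{quad}^{tb})^{1/2}N_{tb}^{-\alpha_{tb}/2}
+\sqrt T\Big(\er_T^{int}+(C_{quad}^{int})^{1/2}N_{int}^{-\alpha_{int}/2}\Big).
\end{equation}

\begin{remark}
In the computations of \cite{BKMM}, $H$ is replaced by the punctured trapezoidal rule $H_N$ on $2N$ points. Its symbol is $2N$-periodic and equals $-i(1-|k|/N)\sgn k$ for $|k|<2N$, so that $\|(H-H_N)f\|\le\|f_x\|/N$. If the loss is computed with $H_N$, all our bounds in terms of $\loss$ hold after adding $\eps N^{-1}\int_0^T\|u^\ast_{xxx}\|\,dt$ to $\loss$.
\end{remark}

\section{The Benjamin-Ono equation with a residual}\label{sec:3}
\subsection{Operators on the Hardy space}
Let $e_j=e^{ijx}$, let $\Hp$ be the closed span of $1=e_0,e_1,e_2,\dots$, and let $\Pi$ be the orthogonal projection onto it. On $\Hp$ we use the operators
\[
D=-i\partial_x,\qquad Sf=e^{ix}f,\qquad \Toe_wf=\Pi(wf),\qquad P_n=I-S^nS^{\ast n}.
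\]
Thus $P_n$ projects onto the span of $e_0,\dots,e_{n-1}$. Moreover, $S^\ast S=I$, $S^\ast1=0$ and $S^\ast\Toe_wS=\Toe_w$.

We write $a\otimes b$ for the operator $f\mapsto\langle f,b\rangle a$, and $\|\cdot\|_{\tr}$, $\|\cdot\|_{\HS}$ for the trace and Hilbert-Schmidt norms. The \emph{density} of a trace class operator $\Gamma$ is the function $\rho_\Gamma\in L^1(\tor)$ such that $\Tr(\Toe_h\Gamma)=\int h\rho_\Gamma$ for all $h\in L^\infty$. From $\rho_{a\otimes b}=a\bar b$ one obtains, for any bounded $Z$,
\begin{equation}\label{eq:dens}
\rho_{S\Gamma S^\ast}=\rho_\Gamma,\qquad \|\rho_{ZP_n}\|\le n\|Z\|,\qquad\|\rho_{P_nZ}\|\le n\|Z\| .
\end{equation}
If $\Gamma$ is self-adjoint, then $|\rho_\Gamma|\le\rho_{|\Gamma|}$.

The first of the next two lemmas is a Lieb-Thirring inequality \cite{LT} for $\Hp$, related to Kronig's identity for one-dimensional fermions. The second is a form of the elementary bound for Hankel operators.

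\begin{lemma}\label{lem:LT}
If $0\le\gamma\le\mu I$ and $(2D+1)\gamma$ is trace class, then $\|\rho_\gamma\|^2\le\mu\Tr\big((2D+1)\gamma\big)$.
\end{lemma}
\begin{proof}
By truncation and Fatou's lemma, we may assume that $\gamma=P_n\gamma P_n$ for some $n$. The Fourier coefficients of $\rho_\gamma$ are the sums along the diagonals of the matrix of $\gamma$. Hence $\Toe_{\rho_\gamma}=\gamma+\sum_{m\ge1}(S^m\gamma S^{\ast m}+S^{\ast m}\gamma S^m)$, and
\[
\|\rho_\gamma\|^2=\Tr(\Toe_{\rho_\gamma}\gamma)=\Tr\gamma^2+2\sum_{m\ge1}\Tr(\gamma\, S^{\ast m}\gamma S^m)\le\mu\Big(\Tr\gamma+2\sum_{m\ge1}\Tr(S^{\ast m}\gamma S^m)\Big).
\]
It remains to note that $\sum_{m\ge1}S^mS^{\ast m}=D$.
\end{proof}

\begin{lemma}\label{lem:hankel}
Let $g$ be a trigonometric polynomial of degree at most $K$, and let $Z$ be a linear map from the range of $P_K$ to $\Hp$. Then
\[
\sum_{j\ge1}\|ZS^{\ast j}\Pi g\|\le\sqrt K\,\|g\|_{L^\infty}\|ZP_K\|_{\HS}.
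\]
\end{lemma}
\begin{proof}
For $j\ge1$, the vector $g_j=S^{\ast j}\Pi g$ lies in the range of $P_K$, and it vanishes if $j>K$. The number $\langle g_j,f\rangle$ is the $j$-th Fourier coefficient of $g\,\overline{P_Kf}$. Bessel's inequality gives $\sum_{j\ge1} g_j\otimes g_j\le\|g\|_{L^\infty}^2P_K$. Therefore $\sum_{j\ge1}\|Zg_j\|^2\le\|g\|_{L^\infty}^2\|ZP_K\|_{\HS}^2$, and we conclude by the Cauchy-Schwarz inequality.
\end{proof}

\subsection{An explicit formula for approximate solutions}
For a smooth real function $w$, define $L_w$ and $B_w$ by
\[
L_w=\eps(2D+1)-\Toe_w,\qquad \langle B_we_k,e_j\rangle=i\eps j^2\delta_{jk}-i\min(j,k)\,\hat w(j-k).
\]
The operator $L_w$ is self-adjoint on $H^1\cap\Hp$ and has compact resolvent, while $B_w$ is skew-symmetric. The operators $L_w$, $B_w$ and $e^{itL_w}$ preserve smooth functions, and identities between unbounded operators are understood on such functions. Note that
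\begin{equation}\label{eq:SLS}
S^\ast L_wS=L_w+2\eps,\qquad L_w1=\eps-\Pi w .
\end{equation}
This is a form of the Lax pair of \cite{Nak,BK}. The next lemma is known, see \cite{Ger,KLV}. We include a proof in our normalization.

\begin{lemma}\label{lem:lax}
We have $[S^\ast,B_w]=iL_wS^\ast$, $\ B_w\Pi w=\Pi\BO(w)$ and $\ [B_w,L_w]=-\Toe_{\BO(w)}$.
\end{lemma}
\begin{proof}
We drop the index $w$. The row and the column of $B$ with index $0$ vanish, so $B=BSS^\ast=SS^\ast B$. Comparing entries gives $S^\ast BS=B+iL$. Multiplying by $S^\ast$ on the right proves the first identity.

For $j\ge0$, the function $m(k)=\min(j,\max(k,0))$ satisfies $m(k)+m(j-k)=j$ for all $k\in\Z$. Thus $\sum_km(k)\hat w(j-k)\hat w(k)=\frac j2\widehat{w^2}(j)$, which is the second identity.

Finally, $S^\ast[B,L]S=[S^\ast BS,S^\ast LS]=[B+iL,L+2\eps]=[B,L]$. So the Hermitian matrix of $[B,L]$ is constant along its diagonals. It is determined by its first column, which is $[B,L]1=-B\Pi w=-\Pi\BO(w)$.
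\end{proof}

Given $v$ as in section \ref{sec:2}, let $W_v(t)$ solve
\[
\partial_tW_v=B_{v(t)}W_v,\qquad W_v(0)=I .
\]
Its existence follows from the Galerkin approximations with generators $P_nB_vP_n$. Indeed, for integers $s\ge1$ the entries of $[(D+1)^s,B_v](D+1)^{-s}$ are bounded by $C_s(1+|j-k|)^{s+1}|\hat v(j-k)|$. The approximations are therefore bounded in every $H^s$, forward and backward in time. It follows that $W_v$ is unitary, that $W_v$ and $W_v^\ast$ preserve smooth functions, and that $W_v1=1$.

\begin{theorem}\label{thm:formula}
Let $u_0$ and $v$ be smooth, and set
\[
E(t)=\Toe_{\res_{tb}}+\int_0^tW_v^\ast\,\Toe_{\res_{int}}W_v\,ds,\qquad
f(t)=\Pi\res_{tb}+\int_0^tW_v^\ast\,\Pi\res_{int}\,ds .
\]
Then
\begin{equation}\label{eq:conj}
W_v^\ast L_{v(t)}W_v=L_{u_0}-E(t),\qquad W_v^\ast\,\Pi v(t)=\Pi u_0+f(t).
\end{equation}
The operator $\Sigma_v=W_v^\ast S^\ast W_v$ solves
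\begin{equation}\label{eq:newton}
\partial_t\Sigma_v=i\big(L_{u_0}-E(t)\big)\Sigma_v,\qquad\Sigma_v(0)=S^\ast,
\end{equation}
and the Fourier coefficients of $v$ are
\begin{equation}\label{eq:formula}
\hat v(k,t)=\big\langle\Sigma_v(t)^k(\Pi u_0+f(t)),1\big\rangle,\qquad k\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lax}, $\partial_tL_v=[B_v,L_v]-\Toe_{\res_{int}}$ and $\partial_t\Pi v=B_v\Pi v+\Pi\res_{int}$. This gives \eqref{eq:conj}. Next, $\partial_t\Sigma_v=W_v^\ast[S^\ast,B_v]W_v=i\,W_v^\ast L_vW_v\,\Sigma_v$, which is \eqref{eq:newton}. Formula \eqref{eq:formula} follows from $\hat v(k)=\langle S^{\ast k}\Pi v,1\rangle$ and $W_v1=1$.
\end{proof}

For the exact solution, $E$ and $f$ vanish and $\Sigma_u(t)=e^{itL_{u_0}}S^\ast$. Then \eqref{eq:formula} is the formula of G\'erard \cite{Ger}, whose argument we have followed. In general, one may think of $\Sigma_v$ as $e^{-ix}$ for a particle with velocity $-L_{u_0}+E(t)$, on which the residual acts as a force. This explains why errors will grow only linearly in time.

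\section{Square integrable initial data}\label{sec:4}
\subsection{Estimate on the error in local averages}
The following is our main result.

\begin{theorem}\label{thm:weak}
Let $\eps>0$, let $u_0\in L^2(\tor)$ be real, and let $u$ solve \eqref{eq:bo}. Let $v\in C^\infty(\tor\times[0,T])$ be real, let $0\le t\le T$, and set $A=\|u_0\|+r(t)$. Then, for every integer $K\ge1$ and every real trigonometric polynomial $g$ of degree at most $K$ with $\|g\|_{L^\infty}\le1$,
\begin{equation}\label{eq:weak}
|\langle v(t)-u(t),g\rangle|\le22\,\big(1+Kt(A+\eps K)\big)\,r(t).
\end{equation}
In particular, the right-hand side bounds $\|\mathcal F_K\ast(v(t)-u(t))\|_{L^1}$, where $\mathcal F_K$ is the Fej\'er kernel of degree $K$. For a PINN, $r(t)$ may be replaced by $\loss$ from \eqref{eq:loss}.
\end{theorem}

\begin{proof}
The statement on Fej\'er means follows from \eqref{eq:weak} by duality. To prove \eqref{eq:weak}, we may assume that $t>0$. We write $\beta=1+Kt(A+\eps K)$.

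\medskip\noindent\emph{Step 1: reduction to the derivative of the flow.}
Let $F_t(w)=\langle\Phi_tw,g\rangle$. We shall prove, for arbitrary $t>0$ and $A\ge0$ and all smooth real $w,h$ with $\|w\|\le A$, that the directional derivative satisfies
\begin{equation}\label{eq:grad}
|dF_t(w)[h]|\le22\beta\|h\| .
\end{equation}
Assume this for the moment. Since $\beta$ increases with $t$, integration along segments and Theorem \ref{thm:wp} show that each $F_\tau$ with $0\le\tau\le t$ is $22\beta$-Lipschitz on the ball $\|w\|\le A$ of $L^2$. By \eqref{eq:mass}, this ball contains $v(s)$ for $s\le t$.

We now use the classical argument for accumulating local errors. The function $\varphi(s)=F_{t-s}(v(s))$ is continuous. For $0<\delta\le t-s$, the flow property gives $\varphi(s)=F_{t-s-\delta}(\Phi_\delta v(s))$. Hence
\[
|\varphi(s+\delta)-\varphi(s)|\le22\beta\,\|v(s+\delta)-\Phi_\delta v(s)\|=22\beta\,\delta\|\res_{int}(s)\|+o(\delta).
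\]
Thus $|\varphi(t)-\varphi(0)|\le22\beta\int_0^t\|\res_{int}\|\,ds$. Adding $|\varphi(0)-F_t(u_0)|\le22\beta\|\res_{tb}\|$ gives \eqref{eq:weak}.

\medskip\noindent\emph{Step 2: the derivative is a density.}
Let $L=L_w$ and $U=e^{itL}$, and let $W$ be the propagator at time $t$ of the exact solution with datum $w$. By Theorem \ref{thm:formula}, $\Sigma:=W^\ast S^\ast W=US^\ast$ and $W^\ast L_{\Phi_tw}W=L$. With $p(z)=\frac12\hat g(0)+\sum_{k=1}^K\hat g(-k)z^k$, we have
\[
F_t(w)=2\,\mathrm{Re}\,\langle p(\Sigma)\Pi w,1\rangle,\qquad X:=p(\Sigma)+p(\Sigma)^\ast=W^\ast\Toe_gW,\qquad\|X\|\le1 .
\]
By Duhamel's formula, the derivative of $\Sigma$ in the direction $h$ is $-i\big(\int_0^te^{isL}\Toe_he^{-isL}ds\big)\Sigma$. Define the smooth vectors
\[
a_j=\Sigma^j\Pi w,\qquad b_j=W^\ast S^{\ast j}\Pi g=\Sigma^jX1,\qquad j\ge0,
\]
and the trace class operators
\[
J=\sum_{j=1}^Ka_j\otimes b_j,\qquad\Gamma_+=-i\int_0^te^{-isL}Je^{isL}\,ds,\qquad\Gamma=\Gamma_++\Gamma_+^\ast .
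\]
We have $b_j=\sum_{k\ge j}\hat g(k)\Sigma^{\ast(k-j)}1$. The product rule therefore gives
\[
dF_t(w)[h]=2\,\mathrm{Re}\,\langle\Pi h,p(\Sigma)^\ast1\rangle+\Tr(\Toe_h\Gamma).
\]
The vectors $\Sigma^{\ast k}1=W^\ast e_k$ are orthonormal, so $\|p(\Sigma)^\ast1\|\le\|g\|\le1$. Hence \eqref{eq:grad} will follow from
\begin{equation}\label{eq:goal}
\|\rho_\Gamma\|\le20\beta .
\end{equation}

We record three bounds. Clearly $\|a_j\|\le A$ and $\|b_j\|\le1$. Since $\|L_{\Phi_tw}e_m\|\le A+2\eps K$ for $m<K$, Lemma \ref{lem:hankel} gives $\sum_{j\ge1}\|Lb_j\|\le K(A+2\eps K)$. Thus
\begin{equation}\label{eq:traces}
\|J\|_{\tr}\le KA,\qquad\|\Gamma\|_{\tr}\le2tKA,\qquad\|\Gamma_+L\|_{\tr}\le tKA(A+2\eps K).
\end{equation}
By themselves, these control $\rho_\Gamma$ uniformly in $\eps$ only in $L^1$. To reach $L^2$, we need a cancellation.

\medskip\noindent\emph{Step 3: two identities.}
For any smooth real $y$,
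\[
[S^{\ast k},\Toe_y]=S^{\ast k}\Toe_yP_k=\sum_{j=1}^kS^{\ast j}\Pi y\otimes e_{k-j},
\qquad [S^{\ast k},\Toe_y]=2\eps kS^{\ast k}+[L_y,S^{\ast k}].
\]
Take $y=\Phi_tw$, multiply by $\hat g(-k)$, sum over $k\ge1$ and conjugate by $W$. This gives
\[
J=2\eps\,\Sigma p'(\Sigma)+[L,p(\Sigma)] .
\]
The commutator contributes $U^\ast p(\Sigma)U-p(\Sigma)$ to $\Gamma_+$. Since $U^\ast\Sigma=S^\ast$ and $\Sigma S=U$, we have $U^\ast p(\Sigma)U=S^\ast p(\Sigma)S$. Adding the adjoint, we obtain the first identity,
\begin{equation}\label{eq:id1}
\Gamma=Y+S^\ast XS-X,\qquad Y=2\eps\int_0^te^{-isL}W^\ast\Toe_{g'}We^{isL}\,ds .
\end{equation}
By Bernstein's inequality, $\|Y\|\le2\eps tK$.

Next, $[L,\Gamma_+]=U^\ast JU-J$. We have $U^\ast a_j=S^\ast a_{j-1}$ and $U^\ast b_j=S^\ast b_{j-1}$. Also $S^\ast b_K=0$, because $b_K$ is constant. Hence $U^\ast JU=S^\ast JS+S^\ast a_0\otimes S^\ast b_0$, and we obtain the second identity,
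\begin{equation}\label{eq:id2}
L\Gamma=\Gamma_+L+(\Gamma_+L)^\ast+S^\ast JS-J+S^\ast a_0\otimes S^\ast b_0 .
\end{equation}

\medskip\noindent\emph{Step 4: averaging over shifts.}
The differences $S^\ast XS-X$ and $S^\ast JS-J$ are not small. However, they telescope under shifts, and shifts do not change the density. Put
\[
X_0=XP_1+P_1X(I-P_1),\qquad\Gamma'=S\Gamma S^\ast+X_0 .
\]
As $X_0=X-SS^\ast XSS^\ast$, identity \eqref{eq:id1} gives $\Gamma'=SYS^\ast+X-SXS^\ast$. Define
\[
N=\Big\lceil\frac1{\eps tK}\Big\rceil,\qquad\mu=4\eps tK,\qquad
\Gamma_N=\frac1N\sum_{m=0}^{N-1}S^m\Gamma'S^{\ast m},\qquad\widetilde\Gamma=S^{\ast N}\Gamma_NS^N .
\]
These operators are self-adjoint and trace class, and
\begin{equation}\label{eq:small}
\|\widetilde\Gamma\|\le\|\Gamma_N\|\le\|Y\|+\frac2N\le\mu,\qquad N\mu\le4(1+\eps tK)\le4\beta .
\end{equation}
By \eqref{eq:dens}, $\rho_{\Gamma_N}=\rho_\Gamma+\rho_{X_0}$ and $\|\rho_{X_0}\|\le2$. We also have $\Gamma_N=S^N\widetilde\Gamma S^{\ast N}+\Gamma_NP_N+P_N\Gamma_N(I-P_N)$. Using \eqref{eq:dens} again,
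\begin{equation}\label{eq:split}
\|\rho_\Gamma\|\le2+2N\mu+\|\rho_{\widetilde\Gamma}\|\le10\beta+\|\rho_{\widetilde\Gamma}\| .
\end{equation}

\medskip\noindent\emph{Step 5: the energy of $\widetilde\Gamma$.}
By \eqref{eq:SLS} and $S^{\ast N}(2D+1)P_N=0$,
\begin{equation}\label{eq:energy}
(L+2\eps N)\widetilde\Gamma=S^{\ast N}L(I-P_N)\Gamma_NS^N=S^{\ast N}L\Gamma_NS^N+S^{\ast N}\Toe_wP_N\Gamma_NS^N .
\end{equation}
The last term has trace norm at most $N\mu A$, because $\|\Toe_wP_N\|_{\tr}\le\sum_{m<N}\|\Toe_we_m\|\le NA$.

For the other term, note that $\Gamma'S=S\Gamma+1\otimes S^\ast b_0$ and $S^\ast L1=-S^\ast a_0$. Together with \eqref{eq:id2}, this gives
\begin{align*}
S^\ast(L+2\eps m)\Gamma'S&=\big(L+2\eps(m+1)\big)\Gamma-S^\ast a_0\otimes S^\ast b_0\\
&=\Gamma_+L+(\Gamma_+L)^\ast+2\eps(m+1)\Gamma+S^\ast JS-J .
\end{align*}
We use $S^{\ast N}LS^m=S^{\ast(N-m)}(L+2\eps m)$, put $n=N-1-m$ and sum over $m$, to get
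\[
S^{\ast N}L\Gamma_NS^N=\frac1N\sum_{n=0}^{N-1}S^{\ast n}\big[\Gamma_+L+(\Gamma_+L)^\ast+2\eps(N-n)\Gamma\big]S^n+\frac{S^{\ast N}JS^N-J}N .
\]
From \eqref{eq:traces}, \eqref{eq:small} and \eqref{eq:energy} we conclude that
\[
\|(L+2\eps N)\widetilde\Gamma\|_{\tr}\le2tKA(A+2\eps K)+N\mu A+\frac{2KA}N+N\mu A\le(4+4+2+4)\beta A .
\]

Let $\gamma=|\widetilde\Gamma|=\widetilde\Gamma\sgn\widetilde\Gamma$ and $\sigma=\|\rho_\gamma\|$. Then $0\le\gamma\le\mu I$ and $\Tr(L\gamma)\le\Tr((L+2\eps N)\gamma)\le14\beta A$. Since $\eps(2D+1)=L+\Toe_w$, Lemma \ref{lem:LT} shows that $\sigma$ is finite and that
\[
\sigma^2\le\frac\mu\eps\Big(\Tr(L\gamma)+\int w\rho_\gamma\Big)\le4tKA\,(14\beta+\sigma)\le56\beta^2+4\beta\sigma .
\]
Therefore $\|\rho_{\widetilde\Gamma}\|\le\sigma\le10\beta$. With \eqref{eq:split}, this proves \eqref{eq:goal} and the theorem.
\end{proof}

\begin{remark}\label{rem:sharp}
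The term $KtA$ in \eqref{eq:weak} is necessary, for every $\eps$. Fix $t$ and $a>0$, and let $u$ be the solution with $u(t)=\sqrt2\,a\cos Kx$, so that $\|u_0\|=a$. The Galilean transform
\begin{equation}\label{eq:galilei}
v_\delta(x,s)=u(x-\delta s,s)+\delta
\end{equation}
has $\res_{int}=0$ and $r=r_\infty=|\delta|$. As $\delta\to0$, we have $\delta^{-1}\langle v_\delta(t)-u(t),\sin Kx\rangle\to Kta/\sqrt2$. By density, networks come arbitrarily close to this ratio.
\end{remark}

\subsection{The limit of small dispersion}
\begin{corollary}\label{cor:zd}
In the setting of Theorem \ref{thm:weak}, there is an absolute constant $C$ such that
\[
\|v(t)-u(t)\|_{H^{-3}}\le C\big(1+t(A+\eps)\big)r(t).
\]
Moreover, for every $A>0$, the map $\Phi_t$ is $C(1+t(A+\eps))$-Lipschitz from the ball $\|w\|\le A$ of $L^2$ into $H^{-3}$.

Let $u_n$ solve \eqref{eq:bo} with $\eps=\eps_n\to0$ and a fixed datum $u_0\in L^2$. Let $v_n$ be smooth functions whose residuals for these equations satisfy $r_n(T)\to0$. Then $v_n(t)-u_n(t)\rightharpoonup0$ weakly in $L^2$ for every $t\le T$.
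\end{corollary}
\begin{proof}
Taking $g=\cos(kx-\vartheta)$ in \eqref{eq:weak}, with a suitable phase $\vartheta$, bounds the $k$-th Fourier coefficient of $v(t)-u(t)$ by $22(1+k^2)(1+t(A+\eps))r(t)$. Summing over $k$ gives the first claim. The second follows in the same way from the Lipschitz bound in Step 1 of the last proof. The third follows from the first and \eqref{eq:mass}.
\end{proof}

No relation between $r_n$ and $\eps_n$ is required. Thus, PINNs with vanishing residual have the same zero-dispersion limit as the exact solutions. This limit is identified in \cite{Gas,Mae} as an alternating sum of the branches of the multivalued solution of Burgers' equation.

\begin{remark}
The function $v$ may also be the solution of another PDE. For instance, let $v$ be a smooth solution, with $v(0)=u_0$, of the intermediate long wave equation $v_t+vv_x=\eps\partial_xD\coth(dD)v$ with depth $d$. Its $L^2$ norm is conserved, and $k^2(\coth(d|k|)-1)\le d^{-2}$, so $r(t)\le\eps t\|u_0\|/d^2$. It therefore has the same zero-dispersion limit as the BO solution whenever $\eps/d^2\to0$.
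\end{remark}

\section{Smooth initial data}\label{sec:5}
\subsection{Estimate on the error in terms of the exact solution}
We turn to the error in $L^2$, which is sensitive to the position of every oscillation.

\begin{theorem}\label{thm:strong}
Let $\eps>0$, let $u$ solve \eqref{eq:bo} with $u_0\in C^\infty(\tor)$, let $v\in C^\infty(\tor\times[0,T])$ be real, and let $0\le t\le T$.
\begin{itemize}
\item[(i)] With $[w]:=\sum_{j\ge1}\big(\sum_{|k|\ge j}|\hat w(k)|^2\big)^{1/2}$, we have
\begin{equation}\label{eq:sup}
\|v(t)-u(t)\|\le r(t)+[u(t)]\int_0^tr_\infty(s)\,ds .
\end{equation}
\item[(ii)] Let $M\ge\eps$ be such that $|u|\le M$ and $\eps^2|u_{xx}|\le M^3$ on $\tor\times[0,t]$. There are absolute constants $c,C>0$ such that
\begin{align}
\|v(t)-u(t)\|&\le C\big(1+tM^{5/2}\eps^{-3/2}\big)r(t),\label{eq:uncond}\\
\|v(t)-u(t)\|&\le C\big(1+tM^2/\eps\big)r(t)\qquad\text{if }\ t\,r(t)\le c\,(\eps/M)^{3/2}.\label{eq:cond}
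\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
Operators written without a time argument are evaluated at time $t$. Let $\Omega=W_vW_u^\ast-I$. By \eqref{eq:conj},
\[
\Pi v(t)-\Pi u(t)=W_vf(t)+\Omega\,\Pi u(t).
\]
Consider the norm $(2\|y\|^2-|\langle y,1\rangle|^2)^{1/2}$ on $\Hp$. It is preserved by $W_v(s)$ and $W_v(s)^\ast$, and it equals $\|w\|$ when $y=\Pi w$ with $w$ real. Hence
\begin{equation}\label{eq:e1}
\|v(t)-u(t)\|\le r(t)+\sqrt2\,\|\Omega\,\Pi u(t)\| .
\end{equation}

Let $y\in\Hp$ be smooth. We have $\langle W_vy,e_k\rangle=\langle\Sigma_v^ky,1\rangle$, and likewise for $u$. Comparing Fourier coefficients with the help of $\Sigma_v^k-\Sigma_u^k=\sum_{j=1}^k\Sigma_v^{k-j}(\Sigma_v-\Sigma_u)\Sigma_u^{j-1}$, we find the absolutely convergent expansion
\[
(W_v-W_u)y=\sum_{j\ge1}S^jW_v(\Sigma_v-\Sigma_u)\Sigma_u^{j-1}y .
\]
For a fixed smooth vector $z$, equation \eqref{eq:newton} shows that $d(s)=(\Sigma_v(s)-\Sigma_u(s))z$ solves
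\[
d'=i\big(L_{u_0}-E(s)\big)d-iE(s)e^{i(s-t)L_{u_0}}\Sigma_uz,\qquad d(0)=0 .
\]
The first term on the right does not change $\|d\|$. We take $z=\Sigma_u^{j-1}y$ with $y=W_u^\ast\varphi$, and sum over $j$. For every smooth $\varphi\in\Hp$, this gives
\begin{equation}\label{eq:e2}
\|\Omega\varphi\|\le\int_0^t\sum_{j\ge1}\|E(s)Q_sS^{\ast j}\varphi\|\,ds,\qquad Q_s:=e^{i(s-t)L_{u_0}}W_u^\ast .
\end{equation}
As $Q_s$ is unitary and $\|E(s)\|\le r_\infty(s)$, part (i) follows from \eqref{eq:e1} and \eqref{eq:e2}.

For part (ii), write $r=r(t)$ and $e=\sup_{s\le t}\|v(s)-u(s)\|$. Take a smooth Littlewood-Paley decomposition $u(t)=\sum_Nu_N$ over $N=1,2,4,\dots$, where $u_N$ has degree at most $2N$ and
\[
\|u_N\|_{L^\infty}\le CM\min\big(1,M^2/(\eps N)^2\big).
\]
Let $\kappa_N<\infty$ be the supremum of $\|W_v(\tau)Q_s\varphi\|_{L^\infty}$ over $s,\tau\in[0,t]$ and unit vectors $\varphi$ in the range of $P_{2N}$. Then $\sum_{m<2N}|W_v(\tau)Q_se_m|^2\le\kappa_N^2$ pointwise. The definition of $E(s)$ now gives
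\begin{equation}\label{eq:e3}
\|E(\tau)Q_sP_{2N}\|_{\HS}\le r\kappa_N,\qquad s,\tau\in[0,t].
\end{equation}

To bound $\kappa_N$, let $z=W_v(\tau)Q_s\varphi$ with $\varphi$ as above. By \eqref{eq:conj} and \eqref{eq:e3},
\[
\|L_{v(\tau)}z\|=\|(L_{u_0}-E(\tau))Q_s\varphi\|\le\|L_{u(t)}\varphi\|+r\kappa_N\le4\eps N+M+r\kappa_N .
\]
Moreover, $\|\Toe_{v(\tau)}z\|\le M+e\kappa_N$. Agmon's inequality
\begin{equation}\label{eq:agmon}
\|z\|_{L^\infty}^2\le C\|z\|\,\|(2D+1)z\|
\end{equation}
yields $\eps\kappa_N^2\le C(\eps N+M+(r+e)\kappa_N)$, and hence $\kappa_N\le C\big(\sqrt N+\sqrt{M/\eps}+(r+e)/\eps\big)$.

We apply \eqref{eq:e2}, Lemma \ref{lem:hankel} and \eqref{eq:e3} to each $\Pi u_N$, and sum. By \eqref{eq:e1},
\[
\|v(t)-u(t)\|\le r+Ctr\sum_N\sqrt N\,\kappa_N\|u_N\|_{L^\infty}\le r+C\,\frac{tM^2}\eps\,r\Big(1+\frac{r+e}{\sqrt{M\eps}}\Big).
\]
The right-hand side is non-decreasing in $t$, so it also bounds $e$. If $tr\le c(\eps/M)^{3/2}$ with $c$ small, the term containing $r+e$ is at most $(r+e)/2$, and \eqref{eq:cond} follows. In general, \eqref{eq:mass} gives $e\le2M+r$. If $r\le M$, we insert $r+e\le4M$ and obtain \eqref{eq:uncond}. If $r>M$, then $e\le3r$.
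\end{proof}

In the example of Remark \ref{rem:sharp}, $[u(t)]=Ka$ and $\|v_\delta(t)-u(t)\|/|\delta|\to(1+t^2K^2a^2)^{1/2}$. Hence neither term on the right of \eqref{eq:sup} can be given a coefficient smaller than one.

\subsection{Estimate on the generalization error}
To express \eqref{eq:uncond} and \eqref{eq:cond} through the initial datum, we need the following auxiliary bound.

\begin{lemma}\label{lem:uniform}
For every real $u_0\in C^\infty(\tor)$ there is a constant $C$ such that the solution of \eqref{eq:bo} satisfies $|u|+\eps^2|u_{xx}|\le C$ for all $x\in\tor$, $t\ge0$ and $0<\eps\le1$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $u_0$. The symbol $O(\eps^\infty)$ denotes a quantity bounded by $C_n\eps^n$ for every $n$. Write $L=L_{u(t)}$ and $L_0=L_{u_0}$.

\medskip\noindent\emph{Step 1: a crude bound.}
By \eqref{eq:conj}, $\|L^n1\|=\|L_0^n1\|\le C_n$. From \eqref{eq:agmon} and the conservation of $\|u\|$, we get $\|z\|_{H^1}\le C\eps^{-2}(\|Lz\|+\|z\|)$. For $s\ge1$, we have
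\[
\eps\|z\|_{H^{s+1}}\le C\big(\|Lz\|_{H^s}+\|u(t)\|_{H^s}\|z\|_{H^s}\big).
\]
We apply these to $z=L^n1$ and recall that $L1=\eps-\Pi u(t)$. Induction on $s$ gives $\|u(t)\|_{H^4}\le C\eps^{-C}$.

\medskip\noindent\emph{Step 2: the initial datum.}
Let $a=2+\|u_0\|_{L^\infty}$ and $n_0=\lceil\eps^{-1/2}\rceil$, and let $\mathcal P$ be the spectral projection of $L_0$ on $(2a,\infty)$. For $n\le1/\eps$ we have $\|L_0P_n\|\le a$ and $\|(I-P_{n+n_0})L_0P_n\|\le\sum_{k>n_0}|\hat u_0(k)|=O(\eps^\infty)$. Therefore
\[
2a\|\mathcal PP_n\|\le\|\mathcal PL_0P_n\|\le a\|\mathcal PP_{n+n_0}\|+O(\eps^\infty).
\]
Iterating $\lfloor1/(\eps n_0)\rfloor$ times gives $\|\mathcal PP_{n_0}\|=O(\eps^\infty)$. Hence
\begin{equation}\label{eq:tails}
\|\mathcal P1\|+\|\mathcal P\Pi u_0\|+\|\mathcal PS^\ast\Pi u_0\|=O(\eps^\infty).
\end{equation}

\medskip\noindent\emph{Step 3: decay in frequency.}
For $\Lambda\in\{2a+2,2a+3\}$, let
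\[
G_\Lambda=(\Lambda-L)_+,\qquad\Delta(t)=S^\ast G_\Lambda S-(G_\Lambda-2\eps)_+ .
\]
Since $W_u^\ast S^\ast W_u=e^{itL_0}S^\ast$, we have $W_u^\ast\Delta(t)W_u=e^{itL_0}\Delta(0)e^{-itL_0}$. With $\psi(\lambda)=(\lambda-\Lambda)_+$, identity \eqref{eq:SLS} gives
\[
\Delta(0)=S^\ast\big[\psi(L_0)S-S\psi(L_0+2\eps)\big],\qquad L_0S-S(L_0+2\eps)=-1\otimes S^\ast\Pi u_0 .
\]
Let $(f_n)$ be an orthonormal eigenbasis of $L_0$. As $\psi$ is $1$-Lipschitz, the $(m,n)$ entry of the square bracket in this basis has modulus at most $|\langle1,f_m\rangle|\,|\langle f_n,S^\ast\Pi u_0\rangle|$. It vanishes unless one of the two eigenvalues exceeds $2a$. By \eqref{eq:tails}, $\|\Delta(t)\|\le\|\Delta(0)\|_{\HS}=O(\eps^\infty)$.

Since $L$ is unitarily equivalent to $L_0\ge-a$, we have $0\le G_\Lambda\le C$. Thus $S^\ast G_\Lambda S\le(1-c\eps)G_\Lambda+O(\eps^\infty)$, and by iteration
\begin{equation}\label{eq:decay}
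\|S^{\ast n}G_\Lambda S^n\|\le Ce^{-c\eps n}+O(\eps^\infty),\qquad\text{uniformly in }n\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Fix $\Lambda=2a+2$, and put $G=G_\Lambda$ and $\gamma=\min(1,G/2\eps)$. Then $G-S^\ast GS=2\eps\gamma-\Delta(t)$. Since $\gamma\le G_{\Lambda+1}$, \eqref{eq:decay} gives
\begin{equation}\label{eq:decay2}
\|\gamma^{1/2}S^n\|\le Ce^{-c\eps n}+O(\eps^\infty).
\end{equation}
Let $N=\lceil\eps^{-2}\rceil$ and $\rho=\rho_{P_N\gamma P_N}$. By \eqref{eq:decay} and \eqref{eq:decay2}, uniformly in $k\ge0$,
\[
\langle G1,e_k\rangle=\sum_{m<N}\langle(G-S^\ast GS)e_m,e_{m+k}\rangle+\langle Ge_N,e_{N+k}\rangle=2\eps\hat\rho(k)+O(\eps^\infty).
\]
On the other hand, $G1=\Lambda-\eps+\Pi u(t)+\psi(L)1$, and $\|\psi(L)1\|=\|\psi(L_0)1\|\le\|\mathcal PL_01\|=O(\eps^\infty)$. So all Fourier coefficients of the real function $u(t)+\Lambda-\eps-2\eps\rho$ are $O(\eps^\infty)$. Its $H^4$ norm is at most $C\eps^{-C}$, by Step 1 and because $\rho$ has degree less than $N$ and is bounded by $N$. Hence it is $O(\eps^\infty)$ in $C^2$.

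Finally, $\rho(x)=\|\gamma^{1/2}k_x\|^2$ with $k_x=\sum_{m<N}e^{-imx}e_m$. We cut this sum into blocks of $\lceil1/\eps\rceil$ consecutive terms and apply \eqref{eq:decay2} to each block. This gives $\|\gamma^{1/2}\partial_x^jk_x\|\le C\eps^{-j-1/2}$ for $j=0,1,2$. Thus $\eps|\rho|+\eps^3|\rho_{xx}|\le C$, which proves the lemma.
\end{proof}

We can now bound the generalization error considered in \cite{BKMM},
\[
\er_G:=\Big(\int_0^T\|u^\ast(t)-u(t)\|^2dt\Big)^{1/2}.
\]

\begin{theorem}\label{thm:data}
For every real $u_0\in C^\infty(\tor)$ there are $c,C>0$ with the following property. For all $0<\eps\le1$, all $T>0$ and every real $v\in C^\infty(\tor\times[0,T])$,
\[
\sup_{t\le T}\|v(t)-u(t)\|\le
\begin{cases}
C(1+T\eps^{-3/2})\,r(T)&\text{always},\\
C(1+T/\eps)\,r(T)&\text{if }\ T\,r(T)\le c\,\eps^{3/2}.
\end{cases}
\]
In particular, with $\loss$ as in \eqref{eq:loss}, a PINN satisfies $\er_G\le C\sqrt T(1+T\eps^{-3/2})\loss$, and it satisfies $\er_G\le C\sqrt T(1+T/\eps)\loss$ if $T\loss\le c\,\eps^{3/2}$.
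\end{theorem}
\begin{proof}
By Lemma \ref{lem:uniform}, Theorem \ref{thm:strong}(ii) applies with a constant $M\ge1$ that depends only on $u_0$. The statements on $\er_G$ then follow from \eqref{eq:loss}.
\end{proof}

\subsection{Optimality of the dependence on the dispersion}
For a non-constant smooth datum, let $T_b=1/\max(-u_0')$ be the breaking time of Burgers' equation.

\begin{proposition}\label{prop:sharp}
Let $u_0\in C^\infty(\tor)$ be real and non-constant, and let $t>T_b$. Then
\[
\liminf_{\eps\to0}\ \eps\|u_x(t)\|>0 .
\]
Consequently, there is $c>0$ such that, for every sufficiently small $\eps$, there are networks with arbitrarily small $r(t)>0$ and $\|u_\theta(t)-u(t)\|\ge c\,r(t)/\eps$.
\end{proposition}
\begin{proof}
For the functions \eqref{eq:galilei}, $\|v_\delta(t)-u(t)\|/|\delta|\to\|1-tu_x(t)\|\ge t\|u_x(t)\|$. So the second claim follows from the first and the density of networks.

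Suppose that $\eps\|u_x(t)\|\to0$ along a sequence $\eps\to0$. For real $\chi\in C_c^\infty(\R)$ and $k\ge0$, Theorem \ref{thm:formula} gives
\begin{equation}\label{eq:traceid}
2\eps\Tr\big(S^{\ast k}\chi(L_{u(t)})\big)=2\eps\Tr\big((e^{itL_{u_0}}S^\ast)^k\chi(L_{u_0})\big).
\end{equation}
We compute both traces in the basis $(e_m)$, as in proofs of Szeg\H o's limit theorem. Let $w$ stand for $u(t)$ or $u_0$. In both cases $\eps\|w_x\|\to0$, and $|w|\le C$ by Lemma \ref{lem:uniform}. Fix a small $\delta>0$.

The indices $m<\delta/\eps$ contribute $O(\delta)$ to each side. For $m>1/(\delta\eps)$, the diagonal entries are $O((\eps m)^{-2})$. On the left, this follows from $\|(L_w-\eps(2m+1))e_m\|\le C$, applied to both vectors in $\langle\chi(L_w)e_m,e_{m+k}\rangle$. On the right, it follows from $\|(L_{u_0}-\eps(2m+1))^2e_m\|\le C$. So these indices also contribute $O(\delta)$.

For the remaining indices, let $z_{m,\tau}=e^{i\tau(2\eps m-w)}e_m$ and $y_{m,\tau}=\Pi z_{m,\tau}$. Then
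\[
\|z_{m,\tau}-y_{m,\tau}\|\le\frac{|\tau|\,\|w_x\|}m,\qquad
\|(\partial_\tau-iL_w)y_{m,\tau}\|\le\eps+2\eps|\tau|\,\|w_x\|+\frac{C|\tau|\,\|w_x\|}m .
\]
Both bounds tend to zero, uniformly for bounded $\tau$ and $m\ge\delta/(2\eps)$. Thus $e^{isL_w}y_{m,\tau}=y_{m,\tau+s}+o(1)$ for bounded $s$ and $\tau$. We also have $S^\ast y_{m,\tau}=e^{2i\eps\tau}y_{m-1,\tau}$. We write $\chi$ as a Fourier integral, recognize Riemann sums in $2\eps m$, substitute $\lambda=2\eps m-w$ and let $\delta\to0$. Then \eqref{eq:traceid} becomes
\[
\int_\R\int_\tor e^{-ikx}\chi(\lambda)\,\one_{\{\lambda+u(x,t)>0\}}\,d\lambda
=\int_\R\int_\tor e^{-ik(x-t\lambda)}\chi(\lambda)\,\one_{\{\lambda+u_0(x)>0\}}\,d\lambda+o(1).
\]
Negative $k$ are covered by complex conjugation. Hence $\one_{\{\lambda+u(x,t)>0\}}$ converges weak-$\ast$ in $L^\infty(\tor\times\R)$ to $\one_{\{\lambda+u_0(x+t\lambda)>0\}}$. The limit must therefore be non-decreasing in $\lambda$, in the sense of distributions.

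Since $t>T_b$, there is a point $x_0$ with $1+tu_0'(x_0)<0$. The function $\lambda+u_0(x+t\lambda)$ vanishes at $(x,\lambda)=(x_0+tu_0(x_0),-u_0(x_0))$, and its $\lambda$-derivative is negative nearby. So the limit jumps from $1$ down to $0$ across a curve, a contradiction.
\end{proof}

\section{Discussion}
For the periodic BO equation, the exponential factor \eqref{eq:gronwall} does not reflect the true relation between residual and error. The stability constant grows linearly in time. For smooth data and small residuals, it is of exact order $1/\eps$ in $L^2$ at each time after a dispersive shock has formed. For local averages, it stays bounded as $\eps\to0$, for all $L^2$ data and with no smallness assumption. The latter bound depends on the datum only through its $L^2$ norm, so it can be integrated over random data and dispersion coefficients, as is needed in uncertainty quantification. The estimates also apply to any other numerical method, once its output has been interpolated by a smooth periodic function.

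Several questions remain. Our results are a posteriori: they do not say that training will reach a small loss, and we have not estimated the quadrature constants or performed numerical experiments. We do not claim that the term $\eps K^2t$ in \eqref{eq:weak} or the threshold $\eps^{3/2}$ in Theorem \ref{thm:data} is optimal. We have not treated the problem on the real line, nor networks whose periodicity is only penalized. Finally, the proofs depend on the identity $[S^\ast,B_w]=iL_wS^\ast$, and they do not cover the other equations studied in \cite{BKMM}.

\end{document}
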